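\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\tr}{\operatorname{tr}}

\title{Minimax Estimation of a Constant Additive Effect in the Stepped Wedge Design: Unmodeled Time Trends and a Square-Root Threshold for Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust methods for stepped wedge designs are usually justified by a growing number of clusters, and their efficiency depends on a good model for time trends and correlation. We determine what can be learned with any number $N$ of clusters and no such model, assuming that the intervention adds a constant to each treated cluster-period mean. Let $S$ be the number of possible crossover dates. For the balanced permutation design and a bound on the average between-cluster variance, we obtain the exact minimax risk and a closed-form minimax estimator. When each control trajectory has bounded range and the dates are uniformly randomized, the minimax mean squared error has order $1/(N\log^3 S)$. One cluster then suffices for consistency, and every linear estimator is suboptimal by a factor of order at least $\log S$. Our main result keeps the bounded range and removes randomization. The dates may depend on the entire control trajectories in an unknown way, provided that no vector of dates has conditional probability above $K^{-N}$. For $1\le K\le S/16$ we find the minimax risk up to universal constants. The effect can be estimated uniformly consistently if and only if $K/\sqrt S\to\infty$. Neither parallel trends nor smoothness is needed. The two results for bounded range use explicit nonlinear estimators and have large constants.
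\end{abstract}

\section{Introduction}
In a stepped wedge design (SWD), clusters move from control to intervention at different dates and do not move back \citep{hussey2007}. Treated observations therefore come later than control observations, and an analysis has to separate the intervention from whatever else changed over time. This is hardest when clusters are few and each follows its own trend.

Within-period comparisons avoid modeling the trend \citep{thompson2018,hughes2020}. Their precision can be improved by adjusting for earlier outcomes \citep{roth2023} or by flexible working models \citep{lyu2026}. \citet{xia2025} give a general construction. By centering the treatment sequence at its randomization mean, they obtain an estimator that is consistent, as the number of clusters grows, under misspecified cluster-specific trends and covariances. It is efficient when both are correct. Their work raises three questions. Which weights should be used when neither nuisance component is known? Does randomizing the dates protect against arbitrary trends if the number of clusters stays small? And how much of this protection survives in the observational rollouts to which they suggest extending the method?

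We answer these questions for the instantaneous effect model in its additive form, in which the intervention shifts each cluster-period mean by the same $\delta$. There are $N$ clusters and $S$ possible crossover dates.

First, for the balanced permutation design and a bound on the average between-cluster variance, we solve the minimax problem exactly (Theorem~\ref{thm:exact}). The solution is the estimator of \citet{xia2025} with a working covariance equal to the square root of the covariance of the treatment sequence.

Second, when each control trajectory has range at most $B$ and the dates are uniformly randomized, the minimax mean squared error has order $B^2/(N\log^3S)$ (Theorem~\ref{thm:rand}). Information thus accumulates through the number of dates that could have been drawn, even when $N=1$.

Third, and most important, we let the dates depend on the bounded control trajectories in an unknown way. We ask only that, given the trajectories, the assignment be as spread out as independent draws from $K$ dates per cluster. For $1\le K\le S/16$ and every $N$, the minimax mean squared error has order
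\[
\frac{B^2}{\log^2(2+K^2/S)}\cdot\frac{\log(S/K)}{\log S}
\]
(Theorem~\ref{thm:conf}). If $K\le\lfloor\sqrt S\rfloor$, the effects $0$ and $B/2$ can generate identical data. If $K/\sqrt S\to\infty$, the effect can be recovered, even though an adversary who knows all control outcomes may exclude all but a vanishing fraction of the dates. Linear estimators have worst-case bias bounded away from zero as soon as $K\le S^{1-\gamma}$ for a fixed $\gamma>0$ (Proposition~\ref{prop:lin}).

Several ingredients have precedents. Randomized start dates are used for exact tests in single-case research \citep{edgington1975,koehler1998}. Bounds on assignment probabilities are the basis of sensitivity analysis \citep{rosenbaum2002}. \citet{wiens2025} studies minimax generalized least squares over covariance classes for which independence is least favorable, which is not the case for our class. \citet{drucker2013} and \citet{qiao2019} show that the average of any bounded sequence over a randomly chosen window can be predicted, with squared error of inverse logarithmic order.

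The closest mathematical work concerns differentially private counting. The trace-norm calculation behind Theorem~\ref{thm:exact} has a counterpart in \citet{henzinger2023}, and our lower bounds use the dyadic noise of \citet{dwork2010} and \citet{chan2011}. \citet{bairaktari2026} prove that noise which privately conceals a step in a sequence of length $S$ must have maximum of order at least $\log^{3/2}S$; see also \citet{harrison2026}. Their proof accumulates differences of block extremes along a tree, and the same device and exponent appear in Theorem~\ref{thm:rand}. That theorem adds an estimator that is accurate for every fixed array of bounded trajectories, with the sharp dependence on $N$. We know of no precedent for the square-root threshold or for the counting inequality behind it (Lemma~\ref{lem:count}).

Section 2 states the results, Section 3 evaluates the exact risks, and Section 4 discusses limitations. All proofs are in the Supplementary Materials below.

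\section{Method}
\subsection{Additive Treatment Effect Model}
Index the periods by $j=0,\dots,S$, where $S\ge2$. Cluster $i=1,\dots,N$ crosses over at date $R_i\in\{1,\dots,S\}$. Let $x_r$ be the vector with entries $1\{j\ge r\}$, and let $X_i=x_{R_i}$. We observe $R=(R_1,\dots,R_N)$ and the cluster-period means
\begin{equation}\label{model}
Y_{ij}=U_{ij}+\delta X_{ij},\qquad \delta\in\mathbb R .
\end{equation}
The control trajectory $U_i=(U_{i0},\dots,U_{iS})$ contains the secular trend, all random effects and the sampling error. We place no restriction on dependence within or between trajectories.

Model \eqref{model} is stronger than the mean restriction of \citet{xia2025}, and some strengthening is needed for consistency with fixed $N$. For example, $Y_i=(\delta+\zeta_i)X_i$ with independent standard normal $\zeta_i$ satisfies the mean restriction, yet amounts to $N$ normal observations whatever the value of $S$. Section 2.4 allows small departures from \eqref{model}.

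By a \emph{randomized design} we mean one of the following, with $R$ independent of $U$.
\begin{itemize}
\item[(a)] The dates are independent and uniform on $\{1,\dots,S\}$.
\item[(b)] $N$ is a multiple of $S$, and the clusters are randomly permuted so that $N/S$ cross over at each date. This is the balanced permutation design.
\item[(c)] $S$ is a multiple of $N$, and the clusters are randomly permuted over $N$ consecutive windows of $S/N$ dates. Each cluster then independently draws a uniform date in its window.
\end{itemize}
The minimax risk of a class of laws of $(U,R)$ is $\inf_{\hat\delta}\sup E(\hat\delta-\delta)^2$. The infimum is over all estimators, and the supremum is over the class and over $\delta\in\mathbb R$. The letters $c$ and $C$ denote positive universal constants, $\asymp$ denotes equality up to such constants, and $H=\lceil\log_2(S+1)\rceil$.

\subsection{Minimax Theory and Estimation}
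\subsubsection{Bounded variance}
Let $\bar U_j=N^{-1}\sum_iU_{ij}$, and define the average between-cluster variance during the rollout by
\[
v(U)=\frac{1}{(S-1)(N-1)}\sum_{j=1}^{S-1}\sum_{i=1}^N(U_{ij}-\bar U_j)^2 .
\]
Put $\phi_j=\pi j/S$, $\theta_r=\pi(r-\frac12)/S$ and $\kappa_S=\sum_{k=1}^{S-1}1/\sin\{\pi k/(2S)\}$. Define
\begin{equation}\label{lin}
\hat\delta_{\rm L}=\frac{2}{N\kappa_S}\sum_{i=1}^N\sum_{j=1}^{S-1}\frac{\sin\phi_j}{\cos\theta_{R_i}-\cos\phi_j}\,Y_{ij}.
\end{equation}

\begin{thm}\label{thm:exact}
Assume \eqref{model} and design (b). Given $U$, the estimator $\hat\delta_{\rm L}$ is unbiased with variance $4S(S-1)v(U)/(N\kappa_S^2)$. It is minimax over the class $Ev(U)\le\sigma^2$, and the minimax risk is
\[
\frac{4S(S-1)}{\kappa_S^2}\,\frac{\sigma^2}{N}\ \sim\ \frac{\pi^2\sigma^2}{N\log^2S}\qquad(S\to\infty).
\]
\end{thm}

The variance depends on $U$ only through $v(U)$, so it can be planned without specifying any correlation between periods. The weights in \eqref{lin} are positive on treated cells, where they sum to one. If the additive effect varies across cells, $\hat\delta_{\rm L}$ is therefore a convex combination of the realized effects plus the same mean-zero error. Mixed model estimators need not have this property \citep{kenny2022}.

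\subsubsection{Bounded range}
Now suppose that, for a known $B$,
\begin{equation}\label{range}
\max_jU_{ij}-\min_jU_{ij}\le B\qquad(i=1,\dots,N).
\end{equation}
A trajectory may jump by $B$ in every period, so the jump at crossover need not stand out.

\begin{thm}\label{thm:rand}
Assume \eqref{model} and \eqref{range}. Under each randomized design, the minimax risk is $\asymp B^2/(N\log^3S)$. Under any law of $R$ that is independent of $U$, it is at least $B^2/(4\pi^2NH^3)$.
\end{thm}

The estimator keeps the centering idea of \citet{xia2025}, and applies it to block maxima separately at each time scale. Suppose $S\ge100$, and set $b=100$, $L=\lfloor\log_bS\rfloor$ and $h=100B/L$. Build a tree of depth $L$ with root $\{1,\dots,S\}$. Each node $I$ is cut into consecutive intervals $I_1,\dots,I_b$ whose sizes differ by at most one. Write $p_{I,a}=|I_a|/|I|$. For a trajectory $y$, let
\[
\varphi_{I,a}(y)=\psi\Big(\max_{j\in I_{a+1}}y_j-\max_{j\in I_{a-1}}y_j\Big)\quad(1<a<b),\qquad \varphi_{I,1}=\varphi_{I,b}=0,
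\]
where $\psi(t)=\max\{-2h,\min(t,2h)\}$ is Huber's function. The estimating function is
\begin{equation}\label{ee}
\Psi(d)=\sum_{i=1}^N\chi(Y_i-dX_i,R_i),\qquad
\chi(y,r)=\sum_{(I,a):\,r\in I_a}\Big\{\varphi_{I,a}(y)-\sum_{a'=1}^bp_{I,a'}\varphi_{I,a'}(y)\Big\}.
\end{equation}
The sum defining $\chi$ has one term for each of the $L$ levels. Let $\hat\delta_0=Y_{1,R_1}-Y_{1,R_1-1}$ and $\Delta=[\hat\delta_0-2B,\hat\delta_0+2B]$. The \emph{tree estimator} $\hat\delta_{\rm T}$ is the smallest minimizer of $|\Psi|$ on $\Delta$.

\subsection{Handling Confounded Crossover Dates}
Rollout dates may respond to past outcomes or to forecasts of future ones. We therefore replace randomization by the condition
\begin{equation}\label{spread}
P(R_1=r_1,\dots,R_N=r_N\mid U)\le K^{-N}\quad\text{for all }r_1,\dots,r_N .
\end{equation}
It holds, for example, if $P(R_i=r\mid U,R_1,\dots,R_{i-1})\le1/K$ for all $i$ and $r$. The case $K=S$ is design (a), and the case $K=1$ imposes nothing. The assignment mechanism is unknown, and it may give probability zero to most dates.

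\begin{thm}\label{thm:conf}
Assume \eqref{model}, \eqref{range} and \eqref{spread}. For all $N\ge1$ and $1\le K\le S/16$, the minimax risk is
\begin{equation}\label{rate}
\asymp\ \frac{B^2\log(S/K)}{\log S\;\log^2(2+K^2/S)} .
\end{equation}
For fixed $B$ and any sequence of such $(N,S,K)$, a uniformly consistent estimator exists if and only if $K/\sqrt S\to\infty$. If $K\le\lfloor\sqrt S\rfloor$, there are two laws in the model, with $\delta=0$ and $\delta=B/2$, under which $(Y,R)$ has the same distribution.
\end{thm}

The tree estimator attains \eqref{rate} when $S/K$ is at most a small power of $S$. Reaching the threshold takes a different estimator, which has no centering term. For a date $r$ and a scale $u\ge0$, define the windows
\[
W^-_u(r)=[r-2^u,r),\qquad W^+_u(r)=[r,r+2^u).
\]
Restricting the windows to the observed periods, put
\[
D^{\max}_{iu}=\max_{j\in W_u^+(R_i)}Y_{ij}-\max_{j\in W_u^-(R_i)}Y_{ij},\qquad
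D^{\min}_{iu}=\min_{j\in W_u^+(R_i)}Y_{ij}-\min_{j\in W_u^-(R_i)}Y_{ij}.
\]
Fix an integer $m\ge1$. For $1\le u\le H$, the pair $(i,u)$ \emph{votes} for $d$ if both $D^{\max}_{iu}$ and $D^{\min}_{iu}$ are within $2B/m$ of $d$. The \emph{voting estimator} $\hat\delta_{\rm V}$ is the smallest $d\in\Delta$ that receives the most votes.

The reason it works is combinatorial. For any trajectory of range $B$, there are at most $2^{10m}\sqrt S$ dates at which a value at distance $4B/m$ or more from $\delta$ can receive as many of that cluster's votes as $\delta$ does.

For comparison, call an estimator \emph{linear} if it equals $w_0(R)+\sum_iw_i(R)^TY_i$ with $\sum_iw_i(R)^TX_i=1$. This covers two-way fixed effects and linear mixed models with fixed variance parameters. It also covers the estimator of \citet{xia2025} applied to cluster-period means with fixed working models.

\begin{prop}\label{prop:lin}
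Assume \eqref{model} and \eqref{range}.
(i) There is a single law of $U$ under which, for any $R$ independent of $U$, every linear estimator has mean squared error at least $B^2/(4NH^2)$.
(ii) Under \eqref{spread} with $1\le K\le S/16$, every linear estimator has worst-case absolute bias at least $B\log(S/K)/(20\log S)$.
\end{prop}

Part (i) applies even when the working mean and covariance are correct. It does not conflict with the efficiency theorem of \citet{xia2025}, which refers to their larger model.

\subsection{Inference}
The next theorem gives finite-sample confidence intervals. It also allows a perturbation that may depend on the assignment in any way.

\begin{thm}\label{thm:tail}
Let $Y_{ij}=U_{ij}+\delta X_{ij}+\varepsilon_{ij}$, where $U$ satisfies \eqref{range}. Let $F_\eta$ be the event $\max_{i,j}|\varepsilon_{ij}|\le\eta$.

(i) Under \eqref{spread}, if $\eta\le B/(2m)$, then
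\[
P\big(|\hat\delta_{\rm V}-\delta|\ge4B/m,\ F_\eta\big)\le\big(2^{10m}\sqrt S/K\big)^N .
\]

(ii) Let $\Gamma=1$ under a randomized design, and $\Gamma=S/K$ under \eqref{spread}. If $S\ge100$, $\eta\le B/(2L)$ and $0<t\le NL/2000$, then
\[
P\Big(|\hat\delta_{\rm T}-\delta|>3200B\sqrt{t/(NL^3)}+32\eta,\ F_\eta\Big)\le3\Gamma^Ne^{-t}.
\]
\end{thm}

This covers binary outcomes with a constant risk difference. Let $U_{ij}$ be the latent control risk, so that $B=1$. Suppose that each cell has at least $n$ individuals, independent given $(U,R)$. By Hoeffding's inequality, $F_\eta$ fails with probability at most $2N(S+1)e^{-2n\eta^2}$. For fixed $N$ and slowly increasing $m$, the voting estimator is therefore consistent under \eqref{spread} whenever $K/\sqrt S\to\infty$ and $n/\log S\to\infty$.

\section{Numerical Comparison}
Table~\ref{tab} compares $\hat\delta_{\rm L}$ with the working independence estimator of \citet{hughes2020}, applied to cluster-period means. The entries come from the exact formulas in Supplementary Section~S1, so no simulation is involved. With four sequences the minimax weights reduce the worst-case risk by 44\%, and with eight sequences by 67\%.

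\begin{table}[h]
\caption{\label{tab}Worst-case mean squared error, in units of $\sigma^2/N$, in the setting of Theorem~\ref{thm:exact}.}
\centering
\begin{tabular}{l|c|c|c|c|c|c}
\hline
Number of sequences $S$ & 2 & 4 & 8 & 16 & 32 & $\infty$\\
\hline
Working independence & 4.00 & 3.28 & 3.34 & 3.46 & 3.54 & $36/\pi^2$\\
Minimax estimator $\hat\delta_{\rm L}$ & 4.00 & 1.84 & 1.10 & 0.74 & 0.53 & 0\\
\hline
\end{tabular}
\end{table}

\section{Discussion}
A bounded trend can imitate a step at some dates, but only at few of them. For a constant additive effect, Theorem~\ref{thm:conf} shows that ``few'' means of order $\sqrt S$. Protection against time trends thus comes from the unpredictability of the crossover date, and far less than full randomization is enough. The rate \eqref{rate} does not involve $N$, because its lower bound comes from exact failure of identification. In the worst case, additional clusters cannot compensate for predictable dates.

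Additive effects that differ between clusters can also be handled. Applied to one cluster at a time, Theorem~\ref{thm:rand} estimates each cluster's own time-constant effect with mean squared error of order $B^2/\log^3S$.

There are three main limitations. First, the minimax results concern an immediate effect that stays constant, and do not cover unrestricted exposure-time effects. Second, Theorem~\ref{thm:conf} does not describe the transition to full randomization, $S/16<K<S$. Third, the rates are logarithmic and our constants for the nonlinear estimators are large. Their bounds are informative about what is possible, but do not justify using these estimators at the calendar lengths of current trials. Theorem~\ref{thm:exact} is exact for every balanced permutation design and can be used as it stands.

\section*{Supplementary Materials}
A dyadic interval is a set of integers of the form $[n2^v,(n+1)2^v)$ with $v\ge0$.

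\subsection*{S1. Proof of Theorem~\ref{thm:exact}}
Restrict all vectors to periods $1,\dots,S-1$. The treatment sequence has mean $\bar x_j=j/S$ and covariance $Q_{jk}=\min(j,k)/S-jk/S^2$. The matrix $Q^{-1}/S$ is tridiagonal, with $2$ on the diagonal and $-1$ beside it. Hence $Q$ has orthonormal eigenvectors $\{\sqrt{2/S}\sin(k\phi_j)\}_j$ and eigenvalues
\[
\lambda_k=\frac{1}{4S\sin^2\{\pi k/(2S)\}},\qquad k=1,\dots,S-1 .
\]
In particular $\tau:=\tr Q^{1/2}=\kappa_S/(2\sqrt S)$.

\emph{The weights.} Let $a_r=Q^{-1/2}(x_r-\bar x)$. With unit vectors $e_j$ and the convention $e_0=e_S=0$, we have $Q^{-1}(x_r-\bar x)=S(e_r-e_{r-1})$. Thus $a_r=SQ^{1/2}(e_r-e_{r-1})$, and the spectral expansion gives
\[
a_{rj}=\frac2{\sqrt S}\sum_{k=1}^{S-1}\sin(k\phi_j)\cos(k\theta_r)
=\frac{1}{\sqrt S}\,\frac{\sin\phi_j}{\cos\theta_r-\cos\phi_j}.
\]
For the second equality, take $\gamma=\phi_j\pm\theta_r$. Then $\cos(S\gamma)=0$, so $\sum_{k=1}^{S-1}\sin(k\gamma)=\{\cot(\gamma/2)-\sin(S\gamma)\}/2$, and the two terms $\sin(S\gamma)$ cancel. It follows that $\hat\delta_{\rm L}=(N\tau)^{-1}\sum_ia_{R_i}^TY_i$.

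\emph{Upper bound.} Every assignment satisfies
\[
\sum_ia_{R_i}=0,\qquad \sum_ia_{R_i}a_{R_i}^T=NI_{S-1},\qquad \sum_ia_{R_i}^TX_i=N\tau .
\]
Therefore $N\tau(\hat\delta_{\rm L}-\delta)=\sum_ia_{R_i}^T(U_i-\bar U)$. If an $N\times N$ array $(g_{ik})$ has zero row and column sums and $\Pi$ is a uniform permutation, then $\sum_ig_{i\Pi(i)}$ has mean zero and variance $\sum_{i,k}g_{ik}^2/(N-1)$ \citep{hoeffding1951}. Here this variance is
\[
\frac N{N-1}\sum_i\|U_i-\bar U\|^2=N(S-1)v(U).
\]
Dividing by $N^2\tau^2$ gives the stated variance.

\emph{Lower bound.} Let $U_i=-\delta\bar x+\zeta_i$, where the $\zeta_i$ are independent centered normal vectors with covariance $\Sigma=(S-1)\sigma^2Q^{1/2}/\tau$. Set $U_{i0}=0$ and $U_{iS}=-\delta$, so that $Y_{i0}=Y_{iS}=0$. Then $Ev(U)=\sigma^2$ and $Y_i=\delta(X_i-\bar x)+\zeta_i$. For every assignment, this is a normal linear model with information
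\[
N\tr(\Sigma^{-1}Q)=\frac{N\tau^2}{(S-1)\sigma^2}.
\]
By sufficiency it reduces to estimating one unrestricted normal mean, for which the minimax risk is the inverse information. This matches the upper bound. Since $1/\sin y-1/y$ is bounded on $(0,\pi/2]$, we have $\kappa_S=(2S/\pi)\log S+O(S)$, which gives the asymptotic form. \qed

\medskip
The working independence estimator is $(N\tr Q)^{-1}\sum_i(X_i-\bar x)^TY_i$. The same variance formula shows that its worst-case risk is $(S-1)\lambda_1\sigma^2/\{N(\tr Q)^2\}$, where $\tr Q=(S^2-1)/(6S)$. This gives the first row of Table~\ref{tab}.

\subsection*{S2. A counting inequality and the proof of Theorem~\ref{thm:tail}(i)}
Let $z:\mathbb Z\to\{0,\dots,m\}$. Call scale $u$ \emph{tied} at $r$ if $z$ has the same maximum and the same minimum on $W^-_u(r)$ as on $W^+_u(r)$. Call it \emph{split} if the maximum and the minimum on one window are both strictly larger than their counterparts on the other. Counting over scales $1,\dots,u$, define
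\[
\Omega_u(r)=2^{(\#\text{split}-\#\text{tied})/2},\qquad \Omega_0(r)=1 .
\]

\begin{lem}\label{lem:count}
For every dyadic interval $J$ of length $2^u$, we have $\sum_{r\in J}\Omega_u(r)\le614^m\,2^{u/2}$.
\end{lem}

\begin{proof}
Let $V_u(r)$ be the smallest interval containing all values of $z$ on $W_u^-(r)\cup W_u^+(r)$. It grows with $u$. We show by induction on $n$ that, for every integer interval $V=[\alpha,\beta]$ with $\beta-\alpha=n$, and for every $u$ and $J$,
\begin{equation}\label{ind}
\sum_{r\in J:\,V_u(r)\subseteq V}2^{-u/2}\Omega_u(r)\le614^n .
\end{equation}
The lemma is the case $V=[0,m]$. The claim is immediate for $u=0$. If $n=0$, all scales are tied and each term equals $2^{-u}$.

Let $n,u\ge1$ and $A=2\cdot614^{n-1}$. A proper integer subinterval of $V$ lies in $[\alpha+1,\beta]$ or in $[\alpha,\beta-1]$. By induction, every dyadic interval $E$ of length $2^v$ satisfies
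\begin{equation}\label{hyp}
\sum_{r\in E:\,V_v(r)\subsetneq V}2^{-v/2}\Omega_v(r)\le A .
\end{equation}
For $v=0$ this also holds without the restriction on $r$. Dates with $V_u(r)\subsetneq V$ thus contribute at most $A$ to \eqref{ind}. It remains to treat dates with $V_u(r)=V$.

\emph{Step 1: the order of the scales.} For such a date, let $v\in\{0,\dots,u-1\}$ be the smallest integer with $V_{v+1}(r)=V$. Then $v=0$ or $V_v(r)\subsetneq V$. At each scale in $(v,u]$, all values lie in $V$, and each of $\alpha$ and $\beta$ occurs in at least one window. Such a scale is tied exactly when both windows contain both values. It is split exactly when one window lacks $\alpha$ and the other lacks $\beta$.

The windows are nested, so split scales come first and tied scales come last. That is, there are $v\le s\le t\le u$ such that the scales in $(v,s]$ are split, those in $(t,u]$ are tied, and those in $(s,t]$ are neither. Consequently
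\begin{equation}\label{factor}
2^{-u/2}\Omega_u(r)=2^{-v/2}\Omega_v(r)\cdot2^{(s+t)/2-u}.
\end{equation}

\emph{Step 2: assigning each date to a gap.} At scale $t$, some window lacks a value $\omega\in\{\alpha,\beta\}$. If $t>v$, this holds because scale $t$ is not tied. If $t=v\ge1$, it holds because $V_v(r)\subsetneq V$. If $t=0$, it holds because each window is a single point. Choose one such $\omega$, and let $\omega'$ be the other endpoint of $V$.

Let $p<r\le p'$ be the nearest positions on either side at which $z=\omega$, allowing $p=-\infty$ or $p'=\infty$. Assign $r$ to the pair $(\omega,G)$, where $G=(p,p']$ is its \emph{gap}. Either $r-p>2^t$ or $p'-r\ge2^t$, so $|G|>2^t$. Therefore
\[
2^t\le\ell_G:=\min(|G|,2^u).
\]
For fixed $\omega$ the gaps are disjoint, and at most two of them meet $J$ without lying inside it. Hence
\begin{equation}\label{gaps}
\sum_{G:\,G\cap J\ne\emptyset}\ell_G\le3\cdot2^u .
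\end{equation}

Now fix $(\omega,G)$ and a value of $v$. Some window at scale $v+1$ contains $\omega$, so
\[
r\in(p,p+2^{v+1}]\cup(p'-2^{v+1},p'],
\]
where an interval with an infinite endpoint is omitted. This set meets at most six dyadic intervals of length $2^v$. By \eqref{hyp}, the sum of $2^{-v/2}\Omega_v(r)$ over the dates with this $(\omega,G,v)$ is at most $6A$.

\emph{Step 3: dates with $s=v$.} Here $2^v\le\ell_G$, and the last factor in \eqref{factor} is at most $2^{-u}\sqrt{2^v\ell_G}$. Summing over $v$, the dates of this kind assigned to $(\omega,G)$ contribute at most
\[
6A\,2^{-u}\ell_G/(1-2^{-1/2})\le21A\,2^{-u}\ell_G .
\]

\emph{Step 4: dates with $s>v$.} The last factor in \eqref{factor} is at most $2^{-u}\ell_G$. We claim that at most five values of $v$ occur for a given $(\omega,G)$. Let $v\ge1$. Scale $v+1$ is split. Suppose first that its left window is the one containing $\omega$. That window contains the position $p$ and lacks $\omega'$, while the right window contains $\omega'$. The first position $p^*>p$ with $z=\omega'$ therefore lies in the right window, so $p^*-p<2^{v+2}$.

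Since $V_v(r)\ne V$, the windows at scale $v$ do not cover both $p$ and $p^*$. As $p<r\le p^*$, this gives $p^*-p>2^v$. The distance $p^*-p$ depends only on $(\omega,G)$, so at most two values of $v$ are possible. If instead the right window contains $\omega$, the same argument applies to $p'$ and the last position before it with $z=\omega'$, and gives two more. Including $v=0$ makes five. These dates therefore contribute at most $30A\,2^{-u}\ell_G$.

Finally, sum over the two choices of $\omega$ and use \eqref{gaps}. The left side of \eqref{ind} is at most $A+2\cdot3\cdot(21+30)A=307A=614^n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}(i)]
Condition on $U$, and put $w=B/m$. Define
\[
z_i(j)=\big\lfloor(U_{ij}-\min_kU_{ik})/w\big\rfloor\in\{0,\dots,m\}.
\]
Extend $z_i$ to $\mathbb Z$ by repeating its first and last values. For dates in $\{1,\dots,S\}$, this does not change any window extreme. On $F_\eta$ we have $\delta\in\Delta$. Moreover, $D^{\max}_{iu}-\delta$ and $D^{\min}_{iu}-\delta$ are within $2\eta\le w$ of the corresponding differences computed from $U_i$.

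If scale $u$ is tied for $z_i$ at $R_i$, both differences for $U_i$ are smaller than $w$ in absolute value. Then $(i,u)$ votes for $\delta$. If $(i,u)$ votes for some $d$ with $|d-\delta|\ge4w$, both differences for $U_i$ are at least $w$ in absolute value and have the same sign. Then scale $u$ is split.

On $F_\eta$, the event $|\hat\delta_{\rm V}-\delta|\ge4w$ thus requires at least as many split pairs $(i,u)$ as tied pairs. Equivalently, $\prod_i\Omega^{(i)}_H(R_i)\ge1$, where $\Omega^{(i)}$ is computed from $z_i$. Apply Markov's inequality, \eqref{spread}, and Lemma~\ref{lem:count} with $J=[0,2^H)$. Since $2^H\le2S$, the probability is at most
\[
K^{-N}\prod_{i=1}^N\sum_{r=1}^S\Omega_H^{(i)}(r)\le\big(614^m\sqrt{2S}/K\big)^N\le\big(2^{10m}\sqrt S/K\big)^N.\qedhere
\]
\end{proof}

\subsection*{S3. Proof of Theorem~\ref{thm:tail}(ii)}
Condition on $U$. For a function $f$ on the dates, write $\|f\|^2=S^{-1}\sum_rf(r)^2$. We first check that, for nonnegative $f_1,\dots,f_N$,
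\begin{equation}\label{prod}
E\prod_if_i(R_i)\le\Gamma^N\prod_i\|f_i\| .
\end{equation}
Under \eqref{spread} or design (a), this follows from the Cauchy--Schwarz inequality. For the other designs we use the permanent inequality of \citet{carlen2006}: for a uniform permutation $\Pi$ of $\{1,\dots,N\}$ and nonnegative $g_i$,
\[
E\prod_ig_i(\Pi(i))\le\prod_i\Big\{N^{-1}\sum_kg_i(k)^2\Big\}^{1/2}.
\]
For design (b) this is \eqref{prod}. For design (c), let $g_i(k)$ be the mean of $f_i$ on window $k$ and use Jensen's inequality.

Every internal node of the tree has at least $b$ dates. Hence siblings differ in size by a factor of at most two, and $p_{I,a}\le2/b$. Let $\Psi^0$ denote \eqref{ee} computed without the perturbation $\varepsilon$.

\emph{Step 1: the value at $\delta$.} For a uniform date $r$, the $L$ terms of $\chi(U_i,r)$ are martingale differences along the path from the root to $r$. Given the past, each lies in an interval of length $4h$. Hoeffding's lemma gives $\|e^{\lambda\chi(U_i,\cdot)}\|\le\exp(4L\lambda^2h^2)$ for real $\lambda$. By \eqref{prod} and Chernoff's bound,
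\begin{equation}\label{noise}
P\big(|\Psi^0(\delta)|>4h\sqrt{NLt}\big)\le2\Gamma^Ne^{-t}.
\end{equation}

\emph{Step 2: most levels are informative.} Call a child \emph{low} if the maximum of $U_i$ on it is more than $h$ below the maximum on its parent. Call it \emph{bad} if it is the first or last child, or if an adjacent sibling is low. By \eqref{range}, a path enters at most $B/h=L/100$ low children. Let $Z_i(r)$ be the number of bad children on the path to $r$.

Let $r$ be uniform and condition on its node at some level. If the next child is low with probability $q$, it is bad with probability at most $4/b+4q$. Also
\[
(9/8)^{1\{\rm bad\}}\,2^{-1\{\rm low\}}\le1-\tfrac12\,1\{{\rm low}\}+\tfrac18\,1\{{\rm bad}\},
\]
and the right side has conditional mean at most $1+1/(2b)$. Iterating over the levels gives $E(9/8)^{Z_i(r)}\le2^{L/100}e^{L/200}$. Now \eqref{prod}, with $f_i=(9/8)^{Z_i/2}$, yields
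\begin{equation}\label{bad}
P\Big(\sum_iZ_i(R_i)\ge\frac{NL}2\Big)\le\Gamma^N\big\{(9/8)^{-1/4}\,2^{1/200}e^{1/400}\big\}^{NL}\le\Gamma^Ne^{-NL/50}.
\end{equation}

\emph{Step 3: the slope.} Replace $U_i$ by $U_i+\epsilon x_r$, and put $\bar\epsilon=\min(|\epsilon|,h)$. Consider a level at which $r\in I_a$. The maxima on earlier children do not move, those on later children move by $\epsilon$, and the maximum on $I_a$ moves by an amount between $0$ and $\epsilon$. Thus only $\varphi_{I,a-1}$, $\varphi_{I,a}$ and $\varphi_{I,a+1}$ can change. Each moves in the direction of $\epsilon$, by at most $4\bar\epsilon$. The centering term therefore moves by at most $24\bar\epsilon/b$.

If $I_a$ is not bad, the argument of $\psi$ in $\varphi_{I,a}(U_i)$ lies in $[-h,h]$, so $\varphi_{I,a}$ moves by at least $\bar\epsilon$. Sum over levels and clusters with $\epsilon=\delta-d$. Outside the event in \eqref{bad}, we obtain for all $d$ simultaneously
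\begin{equation}\label{slope}
|\Psi^0(d)-\Psi^0(\delta)|\ge\Big(\frac12-\frac{24}{100}\Big)NL\min(|d-\delta|,h)\ge\frac{NL}4\min(|d-\delta|,h).
\end{equation}

\emph{Step 4: conclusion.} On $F_\eta$ we have $\sup_d|\Psi(d)-\Psi^0(d)|\le4\eta NL$ and $\delta\in\Delta$. The latter gives $|\Psi(\hat\delta_{\rm T})|\le|\Psi(\delta)|$, and so
\[
|\Psi^0(\hat\delta_{\rm T})-\Psi^0(\delta)|\le2|\Psi^0(\delta)|+8\eta NL .
\]
The events in \eqref{noise} and \eqref{bad} have total probability at most $3\Gamma^Ne^{-t}$. Outside them, \eqref{slope} gives
\[
\min(|\hat\delta_{\rm T}-\delta|,h)\le32h\sqrt{t/(NL)}+32\eta .
\]
The right side is at most $(0.72+0.16)h<h$, so it also bounds $|\hat\delta_{\rm T}-\delta|$. Substituting $h=100B/L$ completes the proof. \qed

\medskip
We record a consequence for model \eqref{model}, where $\eta=0$ and $|\hat\delta_{\rm T}-\delta|\le4B$. Suppose that $S\ge100$ and $\log\Gamma\le L/4000$. Integrating the tail bound up to $t=NL/2000$ gives
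\begin{equation}\label{mse}
E(\hat\delta_{\rm T}-\delta)^2\le\frac{(3200B)^2(N\log\Gamma+3)}{NL^3}+48B^2e^{-NL/4000}\le\frac{CB^2}{\log^3S}\Big(\log\Gamma+\frac1N\Big).
\end{equation}

\subsection*{S4. Proof of Theorem~\ref{thm:rand}}
\emph{Upper bound.} For $S\ge100$, use \eqref{mse} with $\Gamma=1$. For $2\le S<100$, use
\[
\frac{S}{(S-1)N}\sum_i\Big\{Y_{i,R_i}-Y_{i,R_i-1}-\frac{Y_{iS}-Y_{i0}}S\Big\}.
\]
Its error is an average of $N$ terms, each bounded by $CB$ and of mean zero under a uniform date. Hoeffding's lemma and \eqref{prod} give mean squared error at most $CB^2/N$.

\emph{Lower bound.} Let $\mathcal D$ be the set of dyadic subintervals of $[0,2^H)$ with length less than $2^H$. Each period lies in $H$ of them. For each date $r$, the set $[r,2^H)$ is the disjoint union of a family $\mathcal D(r)\subset\mathcal D$ with at most $H$ members. Put $w=B/(2H)$ and
\[
U_{ij}=w\sum_{I\in\mathcal D:\,j\in I}\xi_{iI},
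\]
where the $\xi_{iI}$ are independent with density $\cos^2(\pi y/2)$ on $[-1,1]$. Then \eqref{range} holds. This density has Fisher information $\pi^2$ for location.

Reveal $R$ and all the variables $w\xi_{iI}+\delta1\{I\in\mathcal D(R_i)\}$. They determine $Y$, and their Fisher information about $\delta$ is at most $NH\pi^2/w^2=4\pi^2NH^3/B^2$. By the van Trees inequality \citep{gill1995}, the Bayes risk under a smooth compactly supported prior is at least the inverse of the sum of this information and the prior's information. Dilating the prior sends its information to zero and proves the bound. \qed

\subsection*{S5. Proof of Theorem~\ref{thm:conf}}
Write $\Gamma=S/K\ge16$ and $L=\lfloor\log_{100}S\rfloor$.

\emph{Upper bound.} If $\log\Gamma\le L/4000$, then $S\ge100$ and \eqref{mse} bounds the risk by $CB^2\log\Gamma/\log^3S$. This suffices because $\log(2+K^2/S)\le C\log S$.

Otherwise $\log\Gamma\ge c(L+1)\ge c\log S$, so it suffices to attain $CB^2/\log^2(2+K^2/S)$. Let $m=\lfloor\frac1{20}\log_2(K/\sqrt S)\rfloor$. If $m<1$, use $\hat\delta_0$, whose error is at most $B$. If $m\ge1$, use $\hat\delta_{\rm V}$, whose error is at most $4B$. By Theorem~\ref{thm:tail}(i), its risk is at most $16B^2(m^{-2}+2^{-10m})$, as required.

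\medskip
The lower bound rests on the following construction.

\begin{lem}\label{lem:pair}
Let $n\ge1$, $k\ge0$ and $q\ge4$ be integers with $n^22^k\le S$, and suppose that
\[
K\le\tfrac14\,n2^k\cos^{2k}(\pi/q).
\]
Then there are two laws satisfying \eqref{model}, \eqref{range} and \eqref{spread}, with effects $0$ and $B/(qk+2)$, under which $(Y,R)$ has the same distribution. When $k=0$, it suffices that $K\le n$.
\end{lem}

\begin{proof}
For $a,l\in\{1,\dots,n\}$, put $t_{al}=\{(a-1)n+l\}2^k$. Call the dates in $(t_{al}-2^k,t_{al}]$ \emph{cell} $(a,l)$. Let $f_a$ be the indicator of $\{j\ge t_{an}\}$, and let $g_{al}$ be the indicator of $[t_{al},t_{an})$. The supports of $g_{al}$ and $g_{a'l'}$ are disjoint when $a\ne a'$.

In this proof, $\mathcal D$ denotes the set of dyadic subintervals of $[0,n^22^k)$ with length less than $2^k$. For $r$ in cell $(a,l)$, the set $[r,t_{al})$ is the disjoint union of a family $\mathcal D(r)\subset\mathcal D$ with at most $k$ members. Hence
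\begin{equation}\label{dec}
x_r=f_a+g_{al}+\sum_{I\in\mathcal D(r)}1_I .
\end{equation}
Let $\mu$ be the product probability on $\xi\in\{1,\dots,q-1\}^{\mathcal D}$ with marginal masses $(2/q)\sin^2(\pi\xi_I/q)$.

\emph{A bipartite graph.} A left vertex consists of $(l_1,\dots,l_n)\in\{1,\dots,n\}^n$ and a vector $\xi$. It has weight $\mu(\xi)$ and trajectory
\[
y=-\sum_{a}g_{al_a}+\sum_I\xi_I1_I .
\]
A right vertex consists of an index $a$, indices $(l_{a'})_{a'\ne a}$ and a vector $\xi'$. It has weight $\mu(\xi')$ and trajectory
\[
y'=f_a-\sum_{a'\ne a}g_{a'l_{a'}}+\sum_I\xi'_I1_I .
\]
Each side has total weight $n^n$. All trajectories take values in $[-1,1+qk]$.

Take a left vertex, an index $a$, and a date $r$ in cell $(a,l_a)$. Let $\xi'_I=\xi_I+1\{I\in\mathcal D(r)\}$. If $\xi'$ is in the support of $\mu$, join the left vertex to $(a,(l_{a'})_{a'\ne a},\xi')$ by an edge with label $r$ and weight $\min\{\mu(\xi),\mu(\xi')\}$. By \eqref{dec}, every edge satisfies $y'=y+x_r$. The label and either endpoint determine the other endpoint, so the edges at a vertex have distinct labels.

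We have $\frac2q\sum_{s=1}^{q-2}\sin(\pi s/q)\sin\{\pi(s+1)/q\}=\cos(\pi/q)$. For fixed $r$, the Cauchy--Schwarz inequality therefore gives
\[
\sum_\xi\min\{\mu(\xi),\mu(\xi')\}\ge\frac12\Big\{\sum_\xi\sqrt{\mu(\xi)\mu(\xi')}\Big\}^2\ge\frac12\cos^{2k}(\pi/q).
\]
The total edge weight is thus at least $n^n\cdot n2^k\cdot\frac12\cos^{2k}(\pi/q)\ge2Kn^n$.

\emph{Pruning.} Repeatedly delete a vertex whose remaining edges weigh, in total, less than $K$ times its own weight. Deleting all vertices in this way would remove less than $2Kn^n$ of edge weight. Hence the process stops at a nonempty graph. No edge weighs more than either of its endpoints. So at every surviving vertex, each edge carries at most a fraction $1/K$ of the remaining incident weight. When $k=0$, the original graph is $n$-regular with unit weights, and already has this property if $K\le n$.

\emph{The two laws.} Independently for each cluster, draw a surviving edge with probability proportional to its weight, and let $R_i$ be its label. Put $\epsilon=B/(qk+2)$. In the first law, $U_i=\epsilon y$ and $\delta=\epsilon$. In the second, $U_i=\epsilon y'$ and $\delta=0$. Both satisfy \eqref{range}, and both give $Y_i=\epsilon y'$. Given either endpoint, each date has probability at most $1/K$. In each law $U_i$ is a function of one endpoint, and clusters are independent, so \eqref{spread} holds.
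\end{proof}

\emph{Lower bound.} If effects $0$ and $\epsilon$ give the same law of the data, every estimator has worst-case risk at least $\epsilon^2/4$. Under one of the two laws, it also errs by at least $\epsilon/2$ with probability at least $1/2$. We apply Lemma~\ref{lem:pair} twice.

First take $n=1$, $k=\lfloor\log_2S\rfloor$ and $q=\max\{4,\lceil\pi\sqrt{8k/\log\Gamma}\,\rceil\}$. Since $\cos^2y\ge e^{-2y^2}$ on $[0,\pi/4]$ and $\Gamma\ge16$,
\[
\tfrac14\,2^k\cos^{2k}(\pi/q)\ge\tfrac18S\,\Gamma^{-1/4}\ge S/\Gamma=K .
\]
As $q\le C\sqrt{\log S/\log\Gamma}$, the lemma gives
\begin{equation}\label{first}
\epsilon^2\ge cB^2\log\Gamma/\log^3S .
\end{equation}

Next take $q=6$, and let $k$ be the smallest nonnegative integer with $1.06^k\ge8K/\sqrt S$. Then $k\le C\log(2+K^2/S)$. If $2^k>S$, then $\log S\le C\log(2+K^2/S)$, and \eqref{first} already gives the lower bound in \eqref{rate}. If $2^k\le S$, let $n=\lfloor\sqrt{S/2^k}\rfloor\ge\frac12\sqrt{S/2^k}$. Since $3\sqrt2/4>1.06$,
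\[
\tfrac14\,n2^k\cos^{2k}(\pi/6)\ge\tfrac18\sqrt S\,(3\sqrt2/4)^k\ge K .
\]
The lemma gives $\epsilon\ge cB/\log(2+K^2/S)$, which suffices because $\log\Gamma\le\log S$. This proves \eqref{rate}.

\emph{The threshold.} If $K^2/S\to\infty$, then \eqref{rate} tends to zero. If $K^2/S\le M$ along a subsequence, then $\Gamma\ge\max(16,\sqrt{S/M})$ there. The ratio $\log\Gamma/\log S$ is then bounded away from zero, and so is $\epsilon$, which rules out uniform consistency. The last assertion of the theorem is Lemma~\ref{lem:pair} with $k=0$ and $n=\lfloor\sqrt S\rfloor$. \qed

\subsection*{S6. Proof of Proposition~\ref{prop:lin}}
(i) Take $\mathcal D$ and $\mathcal D(r)$ from Section S4. Independently for each cluster, choose one of the $H$ interval lengths uniformly. On each interval of that length, set $U_i$ equal to $B/2$ times an independent fair sign. Given $R$, a linear estimator has mean squared error
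\[
w_0^2+\frac{B^2}{4H}\sum_i\sum_{I\in\mathcal D}(w_i^T1_I)^2 .
\]
The numbers $w_i^T1_I$ with $I\in\mathcal D(R_i)$ sum to one, and there are at most $NH$ of them. The double sum is therefore at least $1/(NH)$.

(ii) Let $n=\lfloor\sqrt{S/(2K)}\rfloor\ge2$ and $k=\lfloor\log_nS\rfloor\ge2$. Form the complete $n$-ary tree on $\{1,\dots,n^k\}$. Let $g_{I,a}$ be the indicator of the children of $I$ that follow the $a$th. At the deepest level, include the $a$th child as well. At the root, include all periods after $n^k$. Then $x_r$ is the sum of the $k$ vectors $g_{I,a}$ along the path to $r$.

Draw the $R_i$ independently and uniformly from $\{1,\dots,n^k\}$. Since $\sum_iw_i^TX_i=1$, there is a level at which the node $I(i)$ and the child index $a(i)$ of $R_i$ satisfy
\[
E\sum_iw_i^Tg_{I(i),a(i)}\ge1/k .
\]
Let $M$ be the number of nodes at this level. Set $U_i=B\sum_{I\in\mathcal A_i}g_{I,a(i)}$, for three choices of the set of nodes $\mathcal A_i$:
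\begin{itemize}
\item the empty set;
\item all $M$ nodes;
\item a uniformly random set of $\lceil M/2\rceil$ nodes containing $I(i)$, drawn independently for each cluster.
\end{itemize}
Each choice satisfies \eqref{range}. Given $\mathcal A_i$ and $a(i)$, the date $R_i$ is uniform on at least $n^k/(2n)\ge S/(2n^2)\ge K$ values, so \eqref{spread} also holds.

Under the third choice, each node other than $I(i)$ is included with a common probability $\rho\le1/2$; take $\rho=0$ if $M=1$. The three biases $\beta_1,\beta_2,\beta_3$ therefore satisfy
\[
\beta_3-\rho\beta_2-(1-\rho)\beta_1=(1-\rho)B\,E\sum_iw_i^Tg_{I(i),a(i)}\ge\frac B{2k}.
\]
One of them is at least $B/(4k)$ in absolute value. Finally, $S/K<2(n+1)^2\le n^5$, so $k\le5\log S/\log(S/K)$. \qed

\begin{thebibliography}{99}
\bibitem[Bairaktari et~al.(2026)]{bairaktari2026} Bairaktari, K., Dahl, M.~E. and Larsen, K.~G. (2026). The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876.

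\bibitem[Carlen et~al.(2006)]{carlen2006} Carlen, E., Lieb, E.~H. and Loss, M. (2006). An inequality of Hadamard type for permanents. \emph{Methods and Applications of Analysis} 13, 1--18.

\bibitem[Chan et~al.(2011)]{chan2011} Chan, T.-H.~H., Shi, E. and Song, D. (2011). Private and continual release of statistics. \emph{ACM Transactions on Information and System Security} 14, article 26.

\bibitem[Drucker(2013)]{drucker2013} Drucker, A. (2013). High-confidence predictions under adversarial uncertainty. \emph{ACM Transactions on Computation Theory} 5, article 12.

\bibitem[Dwork et~al.(2010)]{dwork2010} Dwork, C., Naor, M., Pitassi, T. and Rothblum, G.~N. (2010). Differential privacy under continual observation. \emph{Proceedings of STOC}, 715--724.

\bibitem[Edgington(1975)]{edgington1975} Edgington, E.~S. (1975). Randomization tests for one-subject operant experiments. \emph{Journal of Psychology} 90, 57--68.

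\bibitem[Gill and Levit(1995)]{gill1995} Gill, R.~D. and Levit, B.~Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.

\bibitem[Harrison and Leeman(2026)]{harrison2026} Harrison, C. and Leeman, E. (2026). Tight lower bounds for differentially private continual counting. arXiv:2609.17650.

\bibitem[Henzinger et~al.(2023)]{henzinger2023} Henzinger, M., Upadhyay, J. and Upadhyay, S. (2023). Almost tight error bounds on differentially private continual counting. \emph{Proceedings of SODA}.

\bibitem[Hoeffding(1951)]{hoeffding1951} Hoeffding, W. (1951). A combinatorial central limit theorem. \emph{Annals of Mathematical Statistics} 22, 558--566.

\bibitem[Hughes et~al.(2020)]{hughes2020} Hughes, J.~P., Heagerty, P.~J., Xia, F. and Ren, Y. (2020). Robust inference for the stepped wedge design. \emph{Biometrics} 76, 119--130.

\bibitem[Hussey and Hughes(2007)]{hussey2007} Hussey, M.~A. and Hughes, J.~P. (2007). Design and analysis of stepped wedge cluster randomized trials. \emph{Contemporary Clinical Trials} 28, 182--191.

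\bibitem[Kenny et~al.(2022)]{kenny2022} Kenny, A., Voldal, E.~C., Xia, F., Heagerty, P.~J. and Hughes, J.~P. (2022). Analysis of stepped wedge cluster randomized trials in the presence of a time-varying treatment effect. \emph{Statistics in Medicine} 41, 4311--4339.

\bibitem[Koehler and Levin(1998)]{koehler1998} Koehler, M.~J. and Levin, J.~R. (1998). Regulated randomization: a potentially sharper analytical tool for the multiple-baseline design. \emph{Psychological Methods} 3, 206--217.

\bibitem[Lyu and Wang(2026)]{lyu2026} Lyu, L. and Wang, B. (2026). Improving precision in stepped-wedge designs with machine learning and quadratic inference functions. arXiv:2602.10348.

\bibitem[Qiao and Valiant(2019)]{qiao2019} Qiao, M. and Valiant, G. (2019). A theory of selective prediction. arXiv:1902.04256.

\bibitem[Rosenbaum(2002)]{rosenbaum2002} Rosenbaum, P.~R. (2002). \emph{Observational Studies}, 2nd edition. Springer.

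\bibitem[Roth and Sant'Anna(2023)]{roth2023} Roth, J. and Sant'Anna, P.~H.~C. (2023). Efficient estimation for staggered rollout designs. \emph{Journal of Political Economy Microeconomics} 1, 669--709.

\bibitem[Thompson et~al.(2018)]{thompson2018} Thompson, J.~A., Davey, C., Fielding, K., Hargreaves, J.~R. and Hayes, R.~J. (2018). Robust analysis of stepped wedge trials using cluster-level summaries within periods. \emph{Statistics in Medicine} 37, 2487--2500.

\bibitem[Wiens(2025)]{wiens2025} Wiens, D.~P. (2025). On the minimax robustness against correlation and heteroscedasticity of ordinary least squares among generalized least squares estimates of regression. \emph{Biometrika} 112, asaf025.

\bibitem[Xia et~al.(2025)]{xia2025} Xia, F., Chan, K.~C.~G., Voldal, E., Kenny, A., Heagerty, P.~J. and Hughes, J.~P. (2025). Robust and efficient semiparametric inference for the stepped wedge design. arXiv:2510.08972.
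\end{thebibliography}

\end{document}
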